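# The Sample Complexity of Mini-batch Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many components of a monotone decomposable submodular function $F=\sum_{i=1}^N f^i$ must be examined in order to maximize it under a cardinality constraint $k$. We work in the smoothing models that Schwartzman introduced to explain uniform mini-batch sampling. For $n$ elements, smoothing parameter $\phi$ and large $N$, the answer is $\Theta(k\log(n/k)/\phi)$ for every constant ratio below $1-1/e$. It jumps to $\Theta(k^2\log(n/k)/\phi)$ for every constant ratio strictly between $1-1/e$ and $1$. The lower bounds allow unlimited computation and unlimited queries to each examined component, so $1-1/e$ is a *statistical* threshold.

We also show that greedy overfits. If every batch is used for $T$ steps, then batches of size $\Theta(kT\log n/\phi)$ are necessary and sufficient for a constant ratio. This separates mini-batch greedy from greedy on a uniform sparsifier, and shows that every refresh period wastes a factor of $k$. Finally, we give an optimal mini-batch algorithm whose batch size does not grow with $k$, and extend it to $p$-systems.

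## 1 Introduction

Many selection problems exhibit diminishing returns. A library gains less from a new journal when it already subscribes to several on the same topic.

Formally, let $E$ be a ground set of size $n$, and write $F_S(e)=F(S+e)-F(S)$. The function $F:2^E\to\mathbb R^+$ is *submodular* if $F_S(e)\ge F_{S'}(e)$ whenever $S\subseteq S'$ and $e\notin S'$. It is *monotone* if all these marginals are non-negative, and *normalized* if $F(\emptyset)=0$.

**Decomposable submodular functions.** We consider $F=\sum_{i=1}^N f^i$, where every *component* $f^i$ is normalized, monotone and submodular. Unless stated otherwise, we maximize $F(S)$ subject to $|S|\le k$. Let $S^*$ be an optimal solution, $\bar F=F/N$ and $\mathrm{opt}=\bar F(S^*)$. An algorithm has *ratio* $\rho$ if its output satisfies $\mathbb E[\bar F(S)]\ge\rho\cdot\mathrm{opt}$. It *opens* a component if it queries that component at least once.

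**Example (Surveying readers).** The library can afford $k$ of $n$ journals, and $f^i$ describes the tastes of reader $i$. Recruiting a reader for a survey costs much more than asking a recruited reader another question. The library therefore cares about the number of opened components.

**Smooth instances.** In the worst case one component carries all the value, and $\Omega(N)$ components must be opened. Schwartzman (2024) proposed two models that exclude this. In both, the values $f^i(e)$ are random variables in $[0,1]$, and $N=\Omega(\frac d\phi\log(nd))$. Model 1 requires, for every $e$, that the variables $\{f^i(e)\}_i$ have means at least $\phi$ and dependency at most $d$. Model 2 requires this for one $e$.

We use two deterministic conditions that bracket these models. An instance with all $f^i(e)\le 1$ is

- *weakly $\phi$-smooth* if $\bar F(e)\ge\phi$ for some $e$;
- *strongly $\phi$-smooth* if $f^i(e)\ge\phi$ for all $i$ and $e$.

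An instance from Model 2 is weakly $(\phi/2)$-smooth with high probability (w.h.p.), as shown in Section 4 of that paper. A strongly smooth instance with $N=\Omega(\phi^{-1}\log n)$ belongs to Model 1. Our upper bounds assume only weak smoothness, and our hard instances are strongly smooth. Hence the results apply to both models.

**Greedy on a sample.** A *batch* consists of $\alpha$ independent uniform indices from $[N]$. For $T$ dividing $k$, the algorithm $\mathrm{Greedy}(\alpha,T)$ starts from $S_1=\emptyset$ and draws a fresh batch every $T$ steps. In step $j$ it adds an element $e_j\notin S_j$ with the largest total marginal over the current batch.

The case $T=1$ is mini-batch greedy, and $T=k$ is greedy on a uniform sparsifier. For $T=1$, Schwartzman obtains ratio $1-1/e-\epsilon$ with $\alpha=O(k\log n/(\epsilon^2\phi))$. Each batch is $k$ times smaller than the sparsifier, but there are $k$ batches. Both methods thus open about $k^2\log n/\phi$ components. We ask whether this many are needed, either by greedy or by an arbitrary algorithm.

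### 1.1 The number of opened components

**Theoretical results.** Table 1 summarizes the answers.

| Algorithm | Ratio | Batch size | Opened components |
|---|---|---|---|
| Mini-batch greedy (Schwartzman) | below $1-1/e$ | $O(k\log n/\phi)$ | $O(k^2\log n/\phi)$ |
| $\mathrm{Greedy}(\alpha,T)$ (**Theorem 2**) | below $1-1/e$ | $\Theta(kT\log n/\phi)$ | $\Theta(k^2\log n/\phi)$ |
| Algorithm 1 (**Theorem 3**) | below $1-1/e$ | $O(\log n/\phi)$ | $O(k\log n/\phi)$ |
| Best possible (**Theorem 1**) | below $1-1/e$ | | $\Theta(k\log n/\phi)$ |
| Best possible (**Theorem 1**) | above $1-1/e$ | | $\Theta(k^2\log n/\phi)$ |

*Table 1: Bounds for a constant ratio in $(0,1)$, for $n\ge k^2$ and large $k$ and $N$.*

**A threshold at $1-1/e$.** Our main result places no limit on running time or on the number of queries.

**Theorem 1.** *Fix $\rho\in(0,1)$ with $\rho\ne1-1/e$. There is a constant $C$ such that the following holds for all $k\ge C$, $n\ge Ck$, $\phi\in(0,1/2]$ and $N$. The least $m$ for which some algorithm that opens at most $m$ components has ratio $\rho$ on all $\phi$-smooth instances is*

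1. *$\Theta(\min\{N,\ k\log(n/k)/\phi\})$ if $\rho<1-1/e$;*
2. *$\Theta(\min\{N,\ k^2\log(n/k)/\phi\})$ if $\rho>1-1/e$.*

*This holds for both notions of smoothness. The hidden constants depend only on $\rho$.*

**Greedy overfits.** Greedy needs the larger of these two amounts even to reach ratio $0.01$.

**Theorem 2.** *Let $T$ divide $k$.*

1. *For $\epsilon\in(0,1)$, a batch size $\alpha=O(kT\log n/(\epsilon^2\phi))$ suffices for $\mathrm{Greedy}(\alpha,T)$ to return a $(1-1/e-\epsilon)$-approximation w.h.p. on every weakly $\phi$-smooth instance.*
2. *For every $\rho>0$ there are $c,k_0>0$ with the following property. For $k\ge k_0$, $n\ge k^2$ and $\phi\in(0,1/2]$, there are strongly $\phi$-smooth instances, with arbitrarily large $N$, on which $\mathrm{Greedy}(\alpha,T)$ has ratio below $\rho$ whenever $1\le\alpha\le ckT\ln n/\phi$. This holds however ties are broken.*

Schwartzman's sampler instead keeps each index independently with probability $\alpha/N$. The same proofs cover it for $\alpha\ge\ln n$, which makes all batches nonempty w.h.p.

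**Cumulative mini-batch.** Algorithm 1 never reuses a batch, but it keeps the scores of the elements from one step to the next. The set $A_j$ contains the elements allowed in step $j$.

> **Algorithm 1: Cumulative mini-batch**
>
> Parameters: batch size $\alpha$, rate $\epsilon$, step weights $\theta_j\in[0,1]$, and a set of reset steps that includes step 1.
>
> 1. $S_1\gets\emptyset$.
> 2. For $j=1,\dots,k$:
>    - If $A_j=\emptyset$, return $S_j$.
>    - If $j$ is a reset step, set $w(e)\gets1$ for all $e$.
>    - For $t=1,\dots,\alpha$:
>      - Let $\pi_{j,t}$ be the distribution on $A_j$ proportional to $w$.
>      - Draw $i\in[N]$ uniformly.
>      - Set $w(e)\gets w(e)(1+\epsilon)^{\theta_jf^i_{S_j}(e)}$ for all $e\in A_j$.
>    - Draw $e_j$ from $\frac1\alpha\sum_t\pi_{j,t}$, and set $S_{j+1}\gets S_j+e_j$.
> 3. Return $S_{k+1}$.

**Theorem 3.** *Let $\epsilon\in(0,1)$. With suitable parameters, Algorithm 1 has the following guarantees on weakly $\phi$-smooth instances.*

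1. *Under a cardinality constraint $k<n$, it has ratio $1-1/e-\epsilon$ with $\alpha=\lceil2\ln(n/k)/(\epsilon^2\phi)\rceil$.*
2. *Under a $p$-system constraint whose independent sets have size at most $k$, it has ratio $\frac{1-\epsilon}{p+1}$ with $\alpha=O(\log n\log(2k)/(\epsilon^3\phi))$.*

For $p$-systems, Schwartzman's batch size is $O(kp\log n/(\epsilon^2\phi))$. His guarantees hold w.h.p., while those of Theorem 3 hold in expectation.

**Intuition.** A fraction of about $\phi/k$ of the components can carry most of the value, so it takes about $k/\phi$ openings to meet one of them. Below $1-1/e$ it is enough to learn which individual elements are useful, and about $\log(n/k)$ such components suffice. Above $1-1/e$ one may have to identify an entire $k$-set. This takes about $k\log(n/k)$ bits, and each valuable component may reveal only $O(1)$ of them.

### 1.2 Related work

**Sparsifiers.** Rafiey and Yoshida (2022) and Kenneth and Krauthgamer (2024) sparsify decomposable functions by importance sampling. Monotone sums have sparsifiers of size $\widetilde O(n/\epsilon^2)$ (Jambulapati et al., 2023; Khanna et al., 2024). Bao et al. (2026) give nearly optimal sizes for general sums, with and without a cardinality constraint. All these constructions open every component.

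**Stochastic and online maximization.** Karimi et al. (2017) bound the sample size for greedy by uniform convergence. Our upper bounds in Theorems 1(2) and 2(1) are standard arguments of this kind. Hassani et al. (2017) show that conditional gradient methods can fail with a fixed batch size, and Mokhtari et al. (2018) repair this by averaging gradients.

Streeter and Golovin (2008) run one experts algorithm for each position of the solution. A total of $O(k\log n/\phi)$ samples can also be derived from their method by online-to-batch conversion, so we do not claim that count as new. Algorithm 1 attains it in mini-batch form, committing to one element after each batch. It uses a single copy of Hedge (Freund and Schapire, 1997), in the spirit of the learn-or-cover algorithm of Gupta et al. (2021). Our main contributions are the lower bounds in Theorems 1(2) and 2(2).

**The barrier $1-1/e$.** The classical barriers concern value queries (Nemhauser and Wolsey, 1978) and running time (Feige, 1998). Neither applies when opened components can be read in full and computation is free. Our construction starts from the smoothed single-peak functions of Mirrokni et al. (2008). Functions with exponentially many peaks were introduced by Dobzinski and Vondrák (2013), who derived a communication barrier of $3/4$ for public projects. We need such functions with gap $1-1/e$ and marginals $O(1/k)$, and construct them in Lemma 8.

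**Overfitting.** In stochastic convex optimization, gradient descent on a fixed sample can generalize worse than SGD (Amir et al., 2021). Schliserman et al. (2024) make the iterate record the sample and then move in a direction that is bad for the population. We follow this plan for greedy, using a variant of the matroids of Balcan and Harvey (2018).

## 2 Analysis of the algorithms

We begin with Algorithm 1. Let $v_j=\mathbb E[\bar F(S_j)]$. Let $g_{j,t}(e)=f^i_{S_j}(e)\in[0,1]$, where $i$ is the $t$-th index drawn in step $j$, and put
$$G_j=\sum_{t=1}^\alpha\langle\pi_{j,t},g_{j,t}\rangle .$$
If the algorithm stops early, we imagine that it keeps drawing indices, with $\pi_{j,t}=0$ and $S_{j+1}=S_j$.

**Lemma 4.** *We have $\mathbb E[G_j]=\alpha(v_{j+1}-v_j)$. Suppose also that $a$ is the only reset step in $[a,b]$, and that $A_a\supseteq\dots\supseteq A_b$. Then after step $b$,*
$$\sum_{e\in A_b}w(e)\le n\exp\Big(\epsilon\sum_{j=a}^b\theta_jG_j\Big).$$

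*Proof.* Both $S_j$ and $\pi_{j,t}$ are fixed before the $t$-th index is drawn. So $\mathbb E\langle\pi_{j,t},g_{j,t}\rangle=\mathbb E\langle\pi_{j,t},\bar F_{S_j}\rangle$. Averaging over $t$ gives $\mathbb E[\bar F_{S_j}(e_j)]=v_{j+1}-v_j$.

For $x\in[0,1]$ we have $(1+\epsilon)^x\le1+\epsilon x$. One update therefore multiplies the total weight of $A_j$ by at most $\exp(\epsilon\theta_j\langle\pi_{j,t},g_{j,t}\rangle)$. Passing from $A_j$ to $A_{j+1}$ does not increase the total. ∎

**Proof of Theorem 3(1).** We reset only at step 1 and set $\theta_j=(1-1/k)^{k-j}$. We take $A_j=E$, so a step that repeats an element is wasted. By monotonicity we may assume $|S^*|=k$.

By the AM–GM inequality, the final weights satisfy
$$\ln\sum_{e\in E}w(e)\ge\ln k+\frac{\ln(1+\epsilon)}k\sum_{j,t}\theta_j\sum_{e\in S^*}g_{j,t}(e).$$
Monotonicity and submodularity give $\mathbb E\sum_{e\in S^*}g_{j,t}(e)\ge\mathrm{opt}-v_j\ge0$. We take expectations, and apply Lemma 4 and $\ln(1+\epsilon)\ge\epsilon(1-\epsilon/2)$:
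$$\sum_j\theta_j(v_{j+1}-v_j)\ge\frac1k\sum_j\theta_j\big((1-\epsilon/2)\mathrm{opt}-v_j\big)-\frac{\ln(n/k)}{\epsilon\alpha}.$$
The sum $\sum_j\theta_j(v_{j+1}-(1-1/k)v_j)$ telescopes to $v_{k+1}$. Also $\frac1k\sum_j\theta_j=1-(1-1/k)^k\ge1-1/e$. Hence
$$v_{k+1}\ge(1-\epsilon/2)(1-1/e)\,\mathrm{opt}-\epsilon\phi/2 .$$
The claim follows from $\phi\le\mathrm{opt}$. ∎

Part (2) is proved in Appendix A. The remaining upper bounds use the following standard consequence of Bernstein's inequality.

**Theorem 5 (Chernoff bound).** *Let $X$ be a sum of independent random variables in $[0,a]$. For $\mu\ge\mathbb E[X]$ and $\epsilon\in[0,1]$, we have $\mathbb P[|X-\mathbb E[X]|\ge\epsilon\mu]\le2\exp(-\epsilon^2\mu/3a)$.*

**Proof of Theorem 2(1).** Let $\epsilon'=\epsilon/4$, and let $\hat F$ be the average of the components in the current batch. Condition on the solution at the start of a period. At most $(n+1)^T$ pairs $(S,e)$ can be evaluated during that period.

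For each pair, Theorem 5 with $a=1$ and $\mu=\alpha(\bar F_S(e)+\mathrm{opt}/k)$ gives
$$|\hat F_S(e)-\bar F_S(e)|\le\epsilon'\big(\bar F_S(e)+\mathrm{opt}/k\big),$$
except with probability $2\exp(-\epsilon'^2\alpha\phi/3k)$. For the stated $\alpha$, this holds w.h.p. for all pairs in all periods.

Let $\Delta_j=\mathrm{opt}-\bar F(S_j)$. Some element outside $S_j$ has marginal at least $\Delta_j/k$, so
$$(1+\epsilon')\bar F_{S_j}(e_j)\ge\big((1-\epsilon')\Delta_j-2\epsilon'\mathrm{opt}\big)/k .$$
This implies $\bar F_{S_j}(e_j)\ge(\Delta_j-\epsilon\,\mathrm{opt})/k$. Iterating gives $\Delta_{k+1}\le(1/e+\epsilon)\mathrm{opt}$. ∎

**Proof of the upper bounds in Theorem 1.** Opening all $N$ components solves the problem exactly. For $\rho<1-1/e$ we can also use Theorem 3(1).

For $\rho=1-\epsilon$, draw $m$ uniform indices and return the feasible set with the largest sample value. There are at most $(3n/k)^k$ feasible sets, and $f^i(S)\in[0,k]$ on each of them. Apply Theorem 5 with $a=k$ and $\mu=m\cdot\mathrm{opt}$. If
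$$m\ge\frac{27k}{\epsilon^2\phi}\Big(k\ln\frac{3n}k+\ln\frac6\epsilon\Big),$$
then with probability at least $1-\epsilon/3$ every sample average is within $\epsilon\,\mathrm{opt}/3$ of its mean. The ratio is therefore at least $(1-\epsilon/3)(1-2\epsilon/3)\ge\rho$. ∎

## 3 Lower bounds for all algorithms

We hide a set $A^*$ in a family $\mathcal C$ of candidate $k$-sets. Every valuable component has a peak at $A^*$, and decoy peaks at a random constant fraction of the other candidates. For a parameter $\delta\in(0,1/4]$, write
$$\Lambda(S)=\{A\in\mathcal C:|S\cap A|>\delta k\}.$$

**Lemma 6.** *Let $k\ge2/\delta$ and $\phi\le1/2$. Let $\mathcal R$ contain each member of $\mathcal C$ independently with probability $\xi\in(0,1)$. Suppose that normalized monotone submodular functions $g_{\mathcal P}$, one for each $\mathcal P\subseteq\mathcal C$, satisfy the following for all $e$ and all $|S|\le k$:*

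- *(a) $g_{\mathcal P}(e)\le2/k$ and $g_{\mathcal P}(S)\le1$;*
- *(b) $g_{\mathcal P}(A)\ge1-\delta$ for every $A\in\mathcal P$;*
- *(c) $|\Lambda(S)|\le L$, and $\mathbb E[g_{\mathcal R+A}(S)]\le\beta$ for every $A\in\mathcal C\setminus\Lambda(S)$.*

*Assume that $h=\ln(\delta|\mathcal C|/L)/\ln(1/\xi)$ is positive. If an algorithm opens at most*
$$m\le\min\{\delta N,\ \delta^2kh/(4\phi)\}$$
*components and has ratio $\rho$ on all strongly $\phi$-smooth instances, then $\rho\le\beta+5\delta$.*

*Proof.* Let $z(S)=\min\{1,|S|\}$ and $\lambda=4\phi/(\delta k)\le1$. Choose $A^*\in\mathcal C$ uniformly. Each component is independently *active* with probability $\lambda$. An inactive component equals $\phi z$. An active component equals
$$\phi z+\tfrac k4\,g_{\mathcal R_i+A^*},$$
where the $\mathcal R_i$ are independent copies of $\mathcal R$. By (a), the instance is always strongly $\phi$-smooth. Put $V=\lambda k/4=\phi/\delta$. By (b), $\mathbb E[\mathrm{opt}]\ge(1-\delta)V$.

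Fix the coins of the algorithm. We may assume that it opens exactly $m$ components. When it opens one, we reveal whether it is active and, if so, its family $\mathcal R_i+A^*$. Given $A^*$, the components are i.i.d. So the $m$ revealed outcomes are i.i.d. too, and the unopened components are independent of them. The output $S$ is a function of the revealed sequence $\omega$.

Let $H(\omega)$ count the active outcomes. Let $P_A$ be the law of $\omega$ given $A^*=A$. Let $Q$ be its law when the families are copies of $\mathcal R$, with nothing added. The family $\mathcal R+A$ is distributed as $\mathcal R$ conditioned on containing $A$. Hence $P_A(\omega)\le\xi^{-H(\omega)}Q(\omega)$, and
$$\mathbb P[A^*\in\Lambda(S),\ H\le h]\le\frac{\xi^{-h}}{|\mathcal C|}\sum_{A\in\mathcal C}Q[A\in\Lambda(S)]\le\frac{\xi^{-h}L}{|\mathcal C|}=\delta .$$
Markov's inequality gives $\mathbb P[H>h]\le\lambda m/h\le\delta$. Thus $\mathbb P[A^*\in\Lambda(S)]\le2\delta$.

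By (a) and (c), each unopened component contributes at most $\phi+V(\beta+2\delta)$ to $F(S)$ in expectation. The opened ones together contribute at most $m\phi+\frac k4\mathbb E[H]=m(\phi+V)$. Therefore
$$\mathbb E[\bar F(S)]\le\phi+V(\beta+2\delta)+Vm/N\le V(\beta+4\delta).$$
Averaging over the coins, we get $\rho(1-\delta)\le\beta+4\delta$. Since $\rho\le1$, the lemma follows. ∎

The bound grows with $\log|\mathcal C|$, so we want exponentially many candidates. They come from the Gilbert–Varshamov argument, recalled in Appendix B.

**Lemma 7.** *For $\gamma\in(0,1)$ and integers $q\ge4^{1/\gamma}$ and $T\ge1$, there are at least $q^{\gamma T/2}$ subsets of $[T]\times[q]$ of size $T$ whose pairwise intersections have size at most $\gamma T$.*

The next lemma places a peak on every member of such a family. The difficulty is that two elements may lie in several peaks at once, which would break submodularity. We repair this with a small correction supported on the overlaps.

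**Lemma 8.** *For every $\delta\in(0,1/4]$ there are $\gamma,L>0$ with the following property. Let $k\ge2/\delta$, and let $\mathcal P$ be a family of $k$-subsets of $E$ whose pairwise intersections have size at most $\gamma k$. Then a set of size at most $k$ meets at most $L$ members of $\mathcal P$ in more than $\delta k$ elements. Moreover, there is a normalized monotone submodular $g:2^E\to[0,1]$ such that*

1. *$g(e)\le2/k$ for all $e$;*
2. *$g(A)=1-\delta$ for all $A\in\mathcal P$;*
3. *$g(S)\le1-1/e+\delta$ if $|S|\le k$ and $|S\cap A|\le\delta k$ for all $A\in\mathcal P$.*

*Proof.* Let $R=1+\ln(1/\delta)$ and $L=\lceil4R/\delta\rceil$. We will choose $\gamma\le1/L^2$, so in particular $\gamma<\delta/2$. Write $x(A)=\sum_{e\in A}x_e$, and work on
$$\Omega=\{x\in[0,1/k]^E:x(E)\le R\}.$$
For distinct $A,B\in\mathcal P$, put $a_A=x(A)\le1$ and $b_{AB}=x(A\cap B)\le\gamma$.

At any point of $\Omega$, fewer than $L$ members have $a_A\ge\delta/2$. Indeed, the union of $L$ such members would have mass at least $L\delta/2-\gamma L^2/2\ge2R-1/2>R$. Taking $x=\mathbf 1_S/k$ proves the first claim.

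**A continuous function.** For $a\in[0,1]$, let
$$\kappa(a)=-y-\ln(1-y),\qquad y=\max\{0,a-\delta\}.$$
The function $\kappa$ is continuously differentiable, vanishes on $[0,\delta]$, and has $\kappa'=y/(1-y)\ge0$. For $a>\delta$,
$$\kappa''(a)=(1+\kappa'(a))^2\le\delta^{-2}.\tag{1}$$
Fix a smooth $\chi:[0,1]\to[0,1]$ that equals $0$ on $[0,\delta/2]$ and $1$ on $[\delta,1]$. Define
$$\Gamma=\delta^{-2}\sum_{\{A,B\}}\chi(a_A)\chi(a_B)\,b_{AB}^2,\qquad \Psi=(1+\delta)x(E)+\sum_{A\in\mathcal P}\kappa(a_A)-\Gamma,$$
where the first sum runs over unordered pairs of distinct members of $\mathcal P$.

At any point of $\Omega$, fewer than $L^2$ pairs contribute to $\Gamma$ or its derivatives. Differentiate a summand of $\Gamma$ once or twice. Every resulting term keeps a factor $b_{AB}\le\gamma$, except the term in which two derivatives fall on $b_{AB}^2$. So there is a constant $K$, depending only on $\delta$, such that
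$$|\partial_e\Gamma|\le K\gamma,\qquad \partial_{e'}\partial_e\Gamma\ge2\delta^{-2}\sum_{\{A,B\}:\ e,e'\in A\cap B}\chi(a_A)\chi(a_B)-K\gamma.\tag{2}$$
Choose $\gamma$ so that also $K\gamma\le\delta/2$. Then
$$\partial_e\Psi\ge1+\delta/2+\sum_{A\ni e}\kappa'(a_A).\tag{3}$$

Fix $e\ne e'$. Along a segment in direction $e'$, the function $\partial_e\Psi$ is continuous. It is differentiable apart from the finitely many points where $a_A=\delta$ for some $A\ni e'$. Consider any other point. Let $t$ be the number of members $A$ that contain both $e$ and $e'$ and have $a_A>\delta$. Let $\zeta$ be the largest $\kappa'(a_A)$ among them, with $\zeta=0$ if $t=0$. By (1), (2) and (3),
$$\begin{aligned}\partial_{e'}\partial_e\Psi&\le(1+\zeta)^2+\delta^{-2}\max\{t-1,0\}-2\delta^{-2}\binom t2+\frac\delta2\\&\le(1+\zeta)^2+\frac\delta2\ \le\ \Big(1+\zeta+\frac\delta2\Big)^2\ \le\ \partial_e\Psi\cdot\partial_{e'}\Psi .\end{aligned}$$
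Let $\Phi=1-\exp(-\Psi)$. Then $\partial_e\Phi\ge0$, and
$$\partial_{e'}\partial_e\Phi=\exp(-\Psi)\,(\partial_{e'}\partial_e\Psi-\partial_e\Psi\,\partial_{e'}\Psi)\le0 .$$
So $\partial_e\Phi$ is non-increasing in $x_{e'}$ throughout $\Omega$. Also, $\Psi(0)=0$ and (3) give $\Psi(x)\ge x(E)$.

**The set function.** Put $g(S)=\min\{\Phi(\mathbf 1_S/k),1-\delta\}$ for $|S|\le Rk$, and $g(S)=1-\delta$ otherwise. It is enough to check monotonicity and submodularity on each quadruple $S,\ S+e,\ S+e',\ S+e+e'$.

If $|S|\ge k\ln(1/\delta)$, all four values equal $1-\delta$. Otherwise $|S|+2\le Rk$, so the square spanned by the four points lies in $\Omega$. On its corners $\Phi$ is monotone and submodular, and truncation at $1-\delta$ preserves this.

**The three properties.** Since $1/k\le\delta/2$, we have $g(e)\le\Psi(\mathbf 1_e/k)=(1+\delta)/k$.

At $x=\mathbf 1_A/k$, every other member has $a_B\le\gamma<\delta/2$. Hence $\Psi=1+\delta+\kappa(1)=2\delta+\ln(1/\delta)$, and $g(A)=1-\delta$.

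For $S$ as in (3) of the lemma, all terms $\kappa(a_A)$ vanish and $\Gamma\ge0$. Hence $g(S)\le1-\exp(-1-\delta)\le1-1/e+\delta$. ∎

**Proof of the lower bounds in Theorem 1.** Let $q=\lfloor n/k\rfloor$. We take $C$ large enough in terms of $\delta$.

**Case $\rho<1-1/e$.** Choose $\delta<\rho/7$. Let $\mathcal C$ consist of $q$ disjoint $k$-sets, and let $g_{\mathcal P}(S)=|S\cap\bigcup\mathcal P|/k$. Lemma 6 applies with $L=1/\delta$, $\xi=\delta$ and $\beta=2\delta$. Here $h=\Omega(\log(n/k))$ and $\beta+5\delta<\rho$, which gives the bound.

**Case $\rho>1-1/e$.** Choose $\delta$ with $1-1/e+7\delta<\rho$, and take $\gamma$ and $L$ from Lemma 8. Let $\mathcal C$ be the family of Lemma 7 with $T=k$, placed inside $E$. Let $g_{\mathcal P}$ be the function of Lemma 8, and set $\xi=\delta/L$.

Conditions (a) and (b) of Lemma 6 hold, and $|\Lambda(S)|\le L$. If $A\notin\Lambda(S)$, then $\mathcal R+A$ misses $\Lambda(S)$ with probability at least $1-\delta$. So (c) holds with $\beta=1-1/e+2\delta$. Here $h=\Omega(k\log(n/k))$ and $\beta+5\delta<\rho$, which gives the bound. ∎

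## 4 A lower bound for greedy

In our instance, greedy spends the first steps of each period recording which valuable components are in its batch. It spends the remaining steps on a set that has full value for those components and little value for most others.

The next lemma supplies such sets. It is a variant of the construction of Balcan and Harvey (2018), and we prove it in Appendix B.

**Lemma 9.** *Let $1/\delta$ be an integer. Let $\mathcal C$ be a family of $T$-sets whose pairwise intersections have size at most $\delta^2T/4$, and let $\mathcal D\subseteq\mathcal C$. There is a normalized monotone submodular $r$ with $r(S)\le|S|$ such that*

- *$r(A)\le\delta T$ for every $A\in\mathcal D$;*
- *$r(S)=|S|$ whenever $S\subseteq A$ for some $A\in\mathcal C\setminus\mathcal D$.*

We also need to steer greedy among elements that are otherwise tied.

**Lemma 10.** *For every family $\mathcal V\subseteq2^E$ containing $\emptyset$, the function $\sigma(S)=3n|S|-|S|^2-\mathbf 1[S\notin\mathcal V]$ is normalized, monotone and submodular.*

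*Proof.* Adding a new element to $S$ gains at least $3n-2|S|-2>0$. Every second difference of $-|S|^2$ equals $-2$, and every second difference of an indicator has absolute value at most $2$. ∎

**Proof of Theorem 2(2).** We may assume $\rho\le1$. Fix $\delta<\rho/13$ with $1/\delta$ an integer, and take $k_0$ large in terms of $\delta$. Set
$$\gamma=\frac{\delta^2}4,\quad \ell=\max\Big\{1,\Big\lfloor\frac{\gamma T}{16}\Big\rfloor\Big\},\quad s=\Big\lfloor\frac{\ln n}{4\ln(3/\delta)}\Big\rfloor,\quad q=\lceil n^{1/4}\rceil,\quad \lambda=\frac1{\lfloor\delta k/\phi\rfloor}.$$
Then $\phi/(\delta k)\le\lambda\le2\phi/(\delta k)$, $\ \ell\ge\gamma T/32$ and $s\ge\ln n/(8\ln(3/\delta))$.

**The instance.** There are $\ell s/\delta$ *types*, split into $\ell$ groups of size $s/\delta$. A *tag* is a set of $s$ types from one group, and it *covers* those types. The number of tags is
$$\ell\binom{s/\delta}{s}\le\ell(3/\delta)^s\le\ell n^{1/4}.$$
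A fraction $\lambda$ of the components is *active*, and these are divided equally among the types. This is possible for arbitrarily large $N$.

Let $z(S)=\min\{1,|S|\}$ and $\eta=\phi/(4nk)$. An inactive component equals $\phi z+\eta\sigma$. An active component of type $u$ equals
$$\phi z+\eta\sigma+\tfrac14h_u+\tfrac\eta2c_u .$$
Here $\sigma$ comes from Lemma 10. We specify $\mathcal V$, $h_u$ and $c_u$ below, separately for short and long periods. In both cases $h_u$ and $c_u$ are normalized, monotone and submodular, with marginals at most $1$. There is also a set $O$ of $k$ elements with $h_u(O)=k$ for all $u$. Both constructions use at most $k+2kq\le n$ elements, and the remaining elements do not affect $h_u$ or $c_u$.

The instance is strongly $\phi$-smooth, and $\mathrm{opt}\ge\lambda k/4$. For $|S|\le k$ and a uniform type $u$,
$$\bar F(S)\le2\phi+\tfrac\lambda4\,\mathbb E_u[h_u(S)].\tag{4}$$

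**Good batches.** Let $H$ be the number of active members of a batch, counted with multiplicity. Its mean is $\lambda\alpha\le2cT\ln n/\delta$. Choose $c$, depending only on $\delta$, so that $3\lambda\alpha/(\ell s)\le(\delta/3)^8$. Then
$$\mathbb P[H\ge\ell s]\le\Big(\frac{3\lambda\alpha}{\ell s}\Big)^{\ell s}\le(\delta/3)^{8s}\le\frac1n .$$
So with probability at least $1-k/n\ge1-\delta$, every batch has $H<\ell s$. Assume this from now on.

Suppose that the current solution $S$ lies in $\mathcal V$. Call $e\notin S$ *legal* if $S+e\in\mathcal V$. Call it *full* if its $h_u$-marginal is $1$ for every type $u$ in the batch.

Ignore the part of the batch marginal that is the same for all elements. A legal full element then scores at least $H/4$. An illegal element scores at most $H/4+\eta H/2-\eta B<H/4$, where $B\ge\max\{H,1\}$ is the size of the batch. Thus:

$(\ast)$ *If a legal full element exists, greedy chooses a legal element.*

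**Short periods: $T<16/\gamma$.** Here $\ell=1$. The elements are those of $O$ and $k$ copies of every tag. Let $h_u(S)$ be $|S\cap O|$ plus the number of tag copies in $S$ that cover $u$. Let $c_u=0$, and let $\mathcal V$ consist of all sets of tag copies.

Each batch contains fewer than $s$ types, so some unused tag copy covers all of them. By $(\ast)$, greedy chooses only tags. Each tag covers a fraction $\delta$ of the types, so $\mathbb E_u[h_u(S_{k+1})]=\delta k$.

**Long periods: $T\ge16/\gamma$.** Let $\mathcal C$ be the family of Lemma 7 in $[T]\times[q]$. The number of sets of $2\ell$ tags is at most
$$n^{2\ell}\le n^{\gamma T/8}\le q^{\gamma T/2}.$$
So we can assign a distinct $A_P\in\mathcal C$ to every set $P$ of $2\ell$ tags. Let $r_u$ be the function of Lemma 9 for
$$\mathcal D_u=\{A_P:\text{no tag of }P\text{ covers }u\}.$$

Besides $O$, every period $t\in[k/T]$ has its own copy $W_t$ of the set of tags and its own copy $C_t$ of $[T]\times[q]$. Define
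$$h_u(S)=|S\cap O|+\sum_t\big(|S\cap W_t|+r_u(S\cap C_t)\big).$$
Let $c_u(S)$ be the number of periods $t$ for which some tag in $S\cap W_t$ covers $u$. This is a coverage function.

A *plan* is a sequence of $k$ distinct elements of the following form. In period $t$ it first takes a set $P_t$ of $2\ell$ tags from $W_t$. It then takes $T-2\ell$ elements from the copy of $A_{P_t}$ in $C_t$. Let $\mathcal V$ consist of the underlying sets of all prefixes of plans. The legal elements are then exactly the possible next moves of a plan.

We show by induction that greedy follows a plan. In the first $2\ell$ steps of period $t$, every unused tag of $W_t$ is legal and full. Greedy therefore takes such a tag. Because of the terms $c_u$, it takes one that covers the most active members of the batch not yet covered in this period.

If some group has at least $s$ uncovered members, the chosen tag covers at least $s$ new members. Otherwise every group can be finished by a single tag. In that case, while uncovered members remain, the chosen tag finishes a group with the largest number of them. There are fewer than $\ell$ steps of the first kind, since $H<\ell s$, and at most $\ell$ of the second. So $P_t$ covers every type in the batch.

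It follows that $A_{P_t}\notin\mathcal D_u$ for all these types. By Lemma 9, the unused elements of $A_{P_t}$ are legal and full for the rest of the period. By $(\ast)$, greedy takes them, which completes the induction.

The set $P_t$ covers at most a fraction $2\delta$ of all types. Every other type has $r_u(A_{P_t})\le\delta T$. Hence
$$\mathbb E_u[h_u(S_{k+1})]\le\frac kT\,(2\ell+2\delta T+\delta T)\le4\delta k .$$

**The ratio.** In both cases, (4) and $\phi\le\delta\lambda k$ give
$$\bar F(S_{k+1})\le3\delta\lambda k\le12\delta\cdot\mathrm{opt}.$$
Adding the failure probability $\delta$, the ratio is at most $13\delta<\rho$. ∎

**Discussion.** Resampling reduces the batch size that greedy needs by exactly a factor of $k$, up to constants, but it does not reduce the total number of components. Algorithm 1 reduces the total by a further factor of $k$, which is optimal.

Our hard instances use components whose values grow to order $k$. If instead $f^i(S)\le1$ for all $S$, as for normalized facility location, the union bound of Section 2 gives $O(k\log(n/k)/\phi)$ for every constant ratio. The jump is therefore a property of the smoothing models, and we make no claim about particular datasets. We leave open the ratio exactly $1-1/e$. We also leave open how much noise in the greedy choice would help, since Theorem 2(2) relies on small differences between marginals.

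## A $p$-systems

A downward-closed family $\mathcal I\subseteq2^E$ is a *$p$-system* if, within any subset of $E$, the sizes of the maximal independent sets differ by a factor of at most $p$. We assume that all singletons are independent, and that independent sets have size at most $k$.

**Proof of Theorem 3(2).** We prove ratio $(1-3\epsilon)/(p+1)$ for $\epsilon<1/3$, and then rescale $\epsilon$. Take $A_j=\{e\notin S_j:S_j+e\in\mathcal I\}$ and $\theta_j=1$. Let
$$b_0=0,\qquad b_r=\min\{k,\lfloor(1+\epsilon)b_{r-1}\rfloor+1\}.$$
This divides the steps into $R=O(\log(2k)/\epsilon)$ *epochs* $(b_{r-1},b_r]$. We reset at the start of each epoch, and take $\alpha=\lceil2R\ln(n+1)/(\epsilon^2\phi)\rceil$.

Let $M_j=\max_{e\in A_j}\bar F_{S_j}(e)$, with $M_j=0$ if $A_j=\emptyset$. The sets $A_j$ shrink, so $M_j$ is non-increasing. Also $M_1\ge\phi$.

**One epoch.** For an epoch $[a,b]$ and every $e\in E$, put
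$$X(e)=\sum_{j=a}^b\sum_{t=1}^\alpha g_{j,t}(e),\qquad Y(e)=\alpha\sum_{j=a}^b\bar F_{S_j}(e).$$
A random variable $g\in[0,1]$ with mean $\mu$ satisfies $\mathbb E\exp(-\epsilon g)\le\exp(-\epsilon(1-\epsilon/2)\mu)$. Applying this conditionally to each draw gives
$$\mathbb E\exp\big(\epsilon((1-\epsilon/2)Y(e)-X(e))\big)\le1 .$$
Let $Z$ be the maximum of $0$ and the $n$ values $(1-\epsilon/2)Y(e)-X(e)$. Then $\mathbb E\exp(\epsilon Z)\le n+1$, so $\mathbb E[Z]\le\ln(n+1)/\epsilon$.

Suppose that $e\in A_b$ attains $M_b$. It was allowed throughout the epoch, so its final weight is $(1+\epsilon)^{X(e)}$. Submodularity gives $Y(e)\ge\alpha(b-a+1)M_b$. By Lemma 4,
$$\sum_{j=a}^bG_j\ge(1-\epsilon/2)X(e)-\frac{\ln n}\epsilon\ge(1-\epsilon)\alpha(b-a+1)M_b-Z-\frac{\ln n}\epsilon .$$
The resulting bound is trivial if $A_b=\emptyset$. Taking expectations and summing over the epochs, we get
$$v_{k+1}\ge(1-\epsilon)\,\mathbb E\Big[\sum_r(b_r-b_{r-1})M_{b_r}\Big]-\epsilon\phi.\tag{5}$$

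**Comparison with the optimum.** Fix a run and a level $\tau\ge0$. Let $u$ be the number of $j\le k$ with $M_j>\tau$. These indices form a prefix of $[k]$.

The largest $b_r$ that is at most $u$ is at least $u/(1+\epsilon)$. Integrating over $\tau$ gives
$$\sum_r(b_r-b_{r-1})M_{b_r}\ge\frac1{1+\epsilon}\sum_jM_j .$$
Together with (5) and $\phi\le M_1$, this yields $v_{k+1}\ge(1-3\epsilon)\,\mathbb E[\sum_jM_j]$.

Next let $O_\tau=\{e\in S^*:\bar F_{S_{k+1}}(e)>\tau\}$. No element of $O_\tau$ can be added to $S_{u+1}$. For $u<k$ this follows from $M_{u+1}\le\tau$, and for $u=k$ it follows from $|S_{k+1}|=k$. So $S_{u+1}$ is a maximal independent subset of $S_{u+1}\cup O_\tau$, and $|O_\tau|\le pu$. Integrating over $\tau$,
$$\mathrm{opt}\le\bar F(S_{k+1})+\sum_{e\in S^*}\bar F_{S_{k+1}}(e)\le\bar F(S_{k+1})+p\sum_jM_j .$$
Taking expectations gives $\mathrm{opt}\le\frac{p+1}{1-3\epsilon}\,v_{k+1}$. ∎

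## B Missing proofs

**Proof of Lemma 7.** Identify a word in $[q]^T$ with its graph in $[T]\times[q]$. At most $2^Tq^{(1-\gamma)T}$ words agree with a given word in more than $\gamma T$ positions. Repeatedly choose a word and discard all words that agree with it this much. This yields at least $q^{\gamma T}/2^T\ge q^{\gamma T/2}$ words. ∎

**Proof of Lemma 9.** For $J\subseteq\mathcal D$, let
$$\psi(S,J)=\Big|S\cup\bigcup J\Big|-(1-\delta)T|J|,\qquad r(S)=\min\Big\{T,\ \min_{|J|\le2/\delta}\psi(S,J)\Big\}.$$
The union of any $j\le4/\delta$ members of $\mathcal C$ has size at least
$$jT-j^2\delta^2T/8\ge(1-\delta/2)jT.\tag{6}$$
Hence $\psi(S,J)\ge\delta T|J|/2$ for $|J|\le4/\delta$. In particular $r\ge0$. The choice $J=\emptyset$ gives $r(S)\le|S|$, and $r$ is clearly monotone.

We check that $r(S)+r(S')\ge r(S\cup S')+r(S\cap S')$. If $r(S)=T$ or $r(S')=T$, this follows from monotonicity and $r\le T$. Otherwise let $J$ and $J'$ attain the two minima. The function $\psi$ is a coverage function minus a modular one, so
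$$r(S)+r(S')\ge\psi(S\cup S',J\cup J')+\psi(S\cap S',J\cap J').$$
The second term is at least $r(S\cap S')$. The first is at least $r(S\cup S')$ if $|J\cup J'|\le2/\delta$. Otherwise $2/\delta<|J\cup J'|\le4/\delta$, and the first term is at least $T\ge r(S\cup S')$.

For $A\in\mathcal D$ we have $r(A)\le\psi(A,\{A\})=\delta T$. Now let $A\in\mathcal C\setminus\mathcal D$ and $1\le|J|\le2/\delta$. Applying (6) to $J+A$ gives
$$\psi(A,J)\ge T+\delta T(|J|-1)/2\ge T .$$
So $r(A)=T$. For $S\subseteq A$, subadditivity then gives $r(S)\ge r(A)-r(A\setminus S)\ge|S|$. ∎
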